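\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=2pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\zIP}{z_{IP}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\aff}{aff}
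\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\rank}{rank}

\title{Exact augmented Lagrangian duality for mixed integer convex optimization with nonlinear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An augmented Lagrangian dual is exact if it closes the duality gap at a finite penalty parameter. For mixed integer convex programs, this was proved for linear constraints under a boundedness or recession hypothesis (Bhardwaj, Narayanan and Pathapati), and for nonlinear constraints under compactness and a constraint qualification (Lefebvre and Schmidt). We treat nonlinear constraints and unbounded integer variables together. For an arbitrary convex constraint set, we give a necessary and sufficient condition for a sharp augmenting function to be exact for every convex objective. For rational convex polynomial constraints, we show that the condition can be checked one integer assignment at a time, with no uniformity in the constants. Without any constraint qualification, the penalty $\norm{\cdot}^{1/d^s}$ is then exact whenever the optimal value is finite. Here $d$ is the degree, $s$ is at most the number of nonlinear constraints and at most the number of continuous variables, and the exponent is optimal. Finally, when arbitrary convex inequalities are dualized and the classical dual is finite, norms are exact after every sufficiently small uniform relaxation of the right-hand side, and the quadratic penalty is exact for almost every right-hand side.
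\end{abstract}

\section{Introduction}
Let $K\subseteq\R^n$ be a convex set, let $X=K\cap(\Z^{n_1}\times\R^{n_2})$, and let $f:\R^n\to\R$ be a convex function. We study the problem
\[
\textbf{(MICP)}\qquad \zIP=\inf\{f(\x):\A\x=\bb,\ \x\in X\}.
\]
Moving the equations into the objective gives the classical Lagrangian dual
\[
z^{LD}=\sup_{\bl\in\R^m}\ \inf_{\x\in X}\ f(\x)+\bl^\top(\bb-\A\x)\ \le\ \zIP .
\]
Because of the integer variables, the inequality is often strict. The augmented Lagrangian dual strengthens the bound by charging a nonlinear penalty $\psi$, with weight $\rho$, on the residual:
\[
z^{LD+}_\rho=\sup_{\bl\in\R^m}\ \inf_{\x\in X}\ f(\x)+\bl^\top(\bb-\A\x)+\rho\,\psi(\bb-\A\x).
\]
The question is whether a finite $\rho$ recovers $\zIP$.

For norm penalties and rational linear constraints, Blair and Jeroslow \cite{BJ} and Feizollahi, Ahmed and Sun \cite{FAS} give a positive answer for linear objectives; see also Boland and Eberhard \cite{BE}. Gu, Ahmed and Dey \cite{GAD} do so for convex quadratic objectives, with a penalty parameter of polynomial size. Our starting point is the theorem of Bhardwaj, Narayanan and Pathapati \cite[Theorem 3.3]{BNP}. It allows a differentiable convex objective over a rational polyhedron, provided that the integer variables are bounded or that the objective and the relaxed feasible set share no direction of recession. Lefebvre and Schmidt \cite{LS} allow nonlinear, even nonconvex, constraints. They assume compactness, together with a constraint qualification for the problems obtained by fixing the integer variables. Peng et al.\ \cite{PKFY} characterize exactness for linear objectives on finite unions of polyhedra.

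Exactness of a norm penalty amounts to calmness of the value function \cite{Burke,PKFY}. Semicontinuity of value functions of mixed integer programs with rational quasiconvex polynomial data is studied by Bank and Mandel \cite{BM}. Calmness is usually derived from a Lipschitz objective and a global error bound. Neither is available here: $f$ is arbitrary, and an example of Shironin (see \cite{BLY}) shows that a convex polynomial system can lack a global error bound even under Slater's condition. Moreover, each of the infinitely many integer assignments asks for its own penalty parameter, and these parameters need not be bounded.

We show that finitely many lattice subspaces can take the place of the integer assignments. This yields a characterization of exactness for general convex constraints, an explicit criterion and the optimal penalty exponent for convex polynomial constraints, and exactness for generic right-hand sides. The main tool is the flatness theorem. Lattice-free sets serve as optimality certificates in Baes, Oertel and Weismantel \cite{BOW}. Branching on flat directions goes back to Lenstra \cite{Len}, and Xu, Wei and Yu \cite{XWY} recently used it to show that compact mixed integer convex representable sets are finite unions of convex sets. Lemma~\ref{lem:flat}(a)--(c) and Lemma~\ref{lem:pieces} below adapt their argument.

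Section~\ref{sec:prelim} fixes definitions and notation. Section~\ref{sec:results} states the three theorems, and Section~\ref{sec:proofs} proves them.

\section{Preliminaries}\label{sec:prelim}
Write $F=\{\x\in X:\A\x=\bb\}$ and $F_R=\{\x\in K:\A\x=\bb\}$. We assume throughout that $F\neq\emptyset$. Unless stated otherwise, $\A$ and $\bb$ are real, $K$ need not be closed, $f$ need not be differentiable, and no infimum is assumed to be attained. Objectives are always real valued on $\R^n$.

An \emph{augmenting function} is a continuous $\psi:\R^m\to\R_+$ such that $\psi(\bz)=0$ and $\inf_{\norm{\bu}\ge\delta}\psi(\bu)>0$ for every $\delta>0$. It is \emph{sharp} if, for some $c>0$, we have $\psi(\bu)\ge c\norm{\bu}$ near $\bz$. Norms and their powers with exponent in $(0,1]$ are sharp. The augmented Lagrangian relaxation is
\[
\textbf{(ALR)}\qquad z^{LR+}_\rho(\bl)=\inf_{\x\in X}\ f(\x)+\bl^\top(\bb-\A\x)+\rho\,\psi(\bb-\A\x).
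\]
We call $\psi$ \emph{exact} if $z^{LR+}_\rho(\bl)=\zIP$ for some $\bl$ and some $0<\rho<\infty$. This implies $z^{LD+}_\rho=\zIP$, which is the notion of exact penalty representation in \cite{BNP}. It also implies that, for every larger $\rho$, the minimizers of (ALR) are exactly the optimal solutions of (MICP).

\subsection{Notation}
The symbol $\norm{\cdot}$ denotes the Euclidean norm, $\one$ is the all-ones vector, and inequalities between vectors hold in every component. We split $\x=(\x_I,\x_C)$ and $\A=(\A_I\ \A_C)$ into integer and continuous parts. A point is \emph{mixed integer} if $\x_I\in\Z^{n_1}$. For $Y\subseteq\R^n$, let $Y_I=\{\x_I:\x\in Y\}$, and let $\dir Y$ be the linear space parallel to $\aff Y$. Put
\[
X_\delta=\{\x\in X:\norm{\bb-\A\x}\le\delta\}.
\]

A \emph{lattice flat} is a set $L=\aff(Z)\times\R^{n_2}$ with $\emptyset\ne Z\subseteq\Z^{n_1}$. Its \emph{rank} is $\dim L_I$. A \emph{slice} is a lattice flat of rank zero, that is, the set of points with one given integer assignment.

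A set $Y\subseteq L$ is \emph{thin} in $L$ if there is $\ba\in\Z^{n_1}$ such that $\ba^\top\x_I$ is bounded on $Y$ and not constant on $L$. A convex set $Y\subseteq L$ is \emph{wide} in $L$ if it is not thin and $Y_I$ has nonempty interior relative to $L_I$. In a slice, no set is thin and every nonempty convex set is wide.

\section{Main results}\label{sec:results}
The first theorem identifies the constraint systems for which the conclusion of \cite[Theorem 3.3]{BNP} holds regardless of the objective. Only linear inequalities have to be tested.

\begin{theorem}\label{thm:1}
Consider \textup{(MICP)} with an arbitrary convex set $K$ and real data, and let $\psi$ be a sharp augmenting function. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\psi$ is exact for every convex objective $f$ with $z^{LD}>-\infty$.
\item For every lattice flat $L$ and every affine function $\ell$ that is nonnegative on $F\cap L$, there are $\delta,\kappa>0$, depending on $L$ and $\ell$, such that
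\[
\ell(\x)+\kappa\,\psi(\bb-\A\x)\ge0\qquad\text{for all }\x\in X_\delta\cap L.
\]
\end{enumerate}
\end{theorem}

Our main result makes this condition explicit for convex polynomial constraints, which include convex quadratic ones. Flats of positive rank and infeasible slices then drop out of the test.

\begin{theorem}\label{thm:2}
Consider the problem
\[
\begin{aligned}
\textup{minimize}\quad & f(\x_I,\x_C)\\
\textup{subject to}\quad & \A_I\x_I+\A_C\x_C=\bb,\\
& g_i(\x_I,\x_C)\le0,\quad i=1,\dots,r,\\
& (\x_I,\x_C)\in\Z^{n_1}\times\R^{n_2},
\end{aligned}
\]
where the $g_i$, which define $K$, are convex polynomials of degree at most $d$. Suppose that $\A$ and the coefficients of the nonconstant terms of the $g_i$ are rational.
\begin{enumerate}
\item A sharp augmenting function $\psi$ is exact for every convex $f$ with $\zIP>-\infty$ if and only if each slice $S$ that meets $F$ admits $\delta_S,\kappa_S>0$ with
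\begin{equation}\label{eq:slice}
\dist\bigl(\x,\aff(F\cap S)\bigr)\le\kappa_S\,\psi(\bb-\A\x)\qquad\text{for all }\x\in X_{\delta_S}\cap S.
\end{equation}
\item For each slice $S$ that meets $F$, count the $g_i$ that vanish identically on $F\cap S$ and are not affine on $S$. Let $k$ be the largest such count, and put
\[
s=\min\{k,\ n_2-\rank\A_C\}.
\]
Then $\psi=\norm{\cdot}^{1/d^s}$ is exact for every convex $f$ with $\zIP>-\infty$. If $s=0$, every norm is exact with $\bl=\bz$.
\item The exponent is optimal. For every even $d\ge2$ and every $s\ge1$, there is an instance with these parameters and a linear objective such that $z^{LD+}_\rho<\zIP$ for all $\rho$ whenever $\psi(\bu)=o(\norm{\bu}^{1/d^s})$ as $\bu\to\bz$.
\end{enumerate}
\end{theorem}

The constants in \eqref{eq:slice} may deteriorate arbitrarily from one slice to the next, and the exponent in (b) does not depend on the number of integer variables. Linear constraints have $k=0$, so the existence statements of \cite[Theorem 3.3]{BNP} belong to the simplest case of (b). We also have $k=0$ if each slice that meets $F$ contains a feasible point at which the nonlinear constraints are strict. For convex polynomial constraints, this removes compactness from the convex case of \cite{LS}. A nonlinear constraint $g_i\le0$ can itself be dualized by keeping $g_i(\x)\le y$ in $K$ and dualizing $y=0$. Theorem~\ref{thm:2} does not give a closed-form value of $\rho$, which \cite{BNP} considers for smooth, strongly convex objectives.

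\begin{remark}\label{rem:examples}
Neither hypothesis on the constraints can be dropped. For rationality, minimize $\max\{0,1-z_2\}$ over $\Z^2$ subject to $z_1-\sqrt2z_2=0$. Then $\zIP=1$. There are points with $z_2\ge1$ and arbitrarily small residual, so $z^{LD+}_\rho\le0$ for all $\psi$ and $\rho$.

Nor is it enough for $K$ to be a convex set described by rational polynomials. Minimize $-z_2$ subject to $y=0$ over the second-order cone representable set
\[
z_2^2\le yz_1,\qquad y,z_1\ge0,\qquad 0\le z_2\le1,\qquad (z_1,z_2,y)\in\Z^2\times\R .
\]
Then $\zIP=0$, while the points $(j,1,1/j)$ give $z^{LD+}_\rho\le-1$ for all $\psi$ and $\rho$. In both examples \eqref{eq:slice} holds for a norm.
\end{remark}

The last theorem shows that, when inequalities are dualized, failures are confined to exceptional right-hand sides. Let $h:\R^n\to\R^m$ have convex components, and consider
\[
\textbf{(MICP)}_{\bb}\qquad \phi(\bb)=\inf\{f(\x):h(\x)\le\bb,\ \x\in X\}.
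\]
We regard this as (MICP) in the variables $(\x,\y)$, with $h(\x)\le\y$ kept in the constraint set and $\y=\bb$ dualized. Thus
\begin{equation}\label{eq:value}
z^{LR+}_\rho(\bl)=\inf_{\y\in\R^m}\ \phi(\y)+\bl^\top(\bb-\y)+\rho\,\psi(\bb-\y).
\end{equation}

\begin{theorem}\label{thm:3}
Consider $\textup{(MICP)}_{\bb}$ with arbitrary convex $K$, $f$ and $h$. Suppose that $f+\bl_0^\top h$ is bounded below on $X$ for some $\bl_0\ge\bz$, and let $D=\{\bb:\phi(\bb)<\infty\}$.
\begin{enumerate}
\item Every interior point of $D$ has a neighborhood in which norms are exact for all right-hand sides outside the boundaries of finitely many convex sets.
\item For almost every $\bb\in D$, every augmenting function with $\liminf_{\norm{\bu}\to\infty}\psi(\bu)/\norm{\bu}>0$ is exact. This includes $\psi=\norm{\cdot}^2$.
\item For every $\bb\in D$ there is $t_0>0$ such that each norm is exact at $\bb+t\one$ for all $0<t<t_0$. One can take $\bl=\bz$ and a penalty parameter $\rho(t)=o(1/t)$ as $t\downarrow0$.
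\end{enumerate}
\end{theorem}

\begin{remark}
Apply (c) to $h(\x)=\norm{\A\x-\bb}$. For \emph{every} instance of (MICP) with $z^{LD}>-\infty$, including those of Remark~\ref{rem:examples}, and for all sufficiently small tolerances $t>0$, we obtain
\[
\inf_{\x\in X_t}f(\x)=\inf_{\x\in X}\ f(\x)+\frac1t\max\{0,\norm{\A\x-\bb}-t\}.
\]
Calmness for almost every right-hand side is classical \cite{Clarke}, but it yields neither (a), (c) nor the quadratic case of (b). The quadratic penalty can fail to be exact already for mixed integer linear programs \cite{FAS}. A counterpart of (c) for continuous semialgebraic programs is the perturbation theorem of Bolte, Hochart and Pauwels \cite{BHP}.
\end{remark}

\section{Proofs of the Theorems}\label{sec:proofs}
\subsection{Preliminary Lemmas}
The first two lemmas are standard. The first plays the role of the localization lemma in \cite{BNP}.

\begin{lemma}\label{lem:local}
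Let $z^{LD}>-\infty$ and let $\psi$ be sharp. Then $\psi$ is exact if and only if there are $\delta,\kappa>0$ with
\begin{equation}\label{eq:local}
f(\x)+\kappa\,\psi(\bb-\A\x)\ge\zIP\qquad\text{for all }\x\in X_\delta.
\end{equation}
An exact norm is exact with $\bl=\bz$.
\end{lemma}
\begin{proof}
For small $\bu$ we have $|\bl^\top\bu|\le\norm{\bl}\psi(\bu)/c$, so exactness implies \eqref{eq:local}. If $\psi$ is a norm, a bound of this form holds for all $\bu$, which gives the last assertion.

Conversely, choose $\bl$ and $\gamma\in\R$ with $f(\x)+\bl^\top(\bb-\A\x)\ge\gamma$ on $X$. Shrink $\delta$ so that $\psi(\bu)\ge c\norm{\bu}$ for $\norm{\bu}\le\delta$. The objective of (ALR) is at least $\zIP$ on $X_\delta$ once $\rho\ge\kappa+\norm{\bl}/c$. It is at least $\zIP$ on $X\setminus X_\delta$ once $\rho\inf_{\norm{\bu}\ge\delta}\psi(\bu)\ge\zIP-\gamma$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
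If a convex function $q:\R^n\to\R$ is nonnegative on a nonempty convex set $G$, then there is an affine $\ell$ with $\ell\le q$ on $\R^n$ and $\ell\ge0$ on $G$.
\end{lemma}
\begin{proof}
Separate the open convex set $\{(\x,t):t>q(\x)\}$ from $G\times\{0\}$. Since $q$ is finite everywhere, the separating hyperplane is not vertical. It is the graph of the required function.
\end{proof}

We use Khinchine's flatness theorem in the following form \cite{KL}. For each $p\ge1$ there is $\omega(p)<\infty$ such that every full-dimensional compact convex subset of $\R^p$ without integer points has width at most $\omega(p)$ with respect to some nonzero integer linear functional.

\begin{lemma}\label{lem:flat}
Let $L$ be a lattice flat and let $Y\subseteq L$ be convex.
\begin{enumerate}
\item If $Y$ is wide, it contains a mixed integer point.
\item If $Y$ is not wide, its mixed integer points are covered by finitely many lattice flats of smaller rank contained in $L$.
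\item If $Y$ is wide, $\x\in Y$ and $0<\epsilon<1$, then $(1-\epsilon)\x+\epsilon Y$ contains a mixed integer point.
\item Let $Y$ be thin or wide, and let $\gamma\in\R$. If $Y'=\{\x\in Y:f(\x)<\gamma\}$ is nonempty and has no mixed integer point, then $Y'$ is thin.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is clear for a slice. For rank $p\ge1$, identify $L_I$ with $\R^p$ by a rational affine map that sends $L_I\cap\Z^{n_1}$ onto $\Z^p$. Exhaust the interior of $Y_I$ by an increasing sequence of full-dimensional polytopes. If $Y_I$ has no integer point, each polytope has width at most $\omega(p)$ for some nonzero integer functional. All the polytopes contain a fixed ball, so these functionals range over a finite set. One of them occurs infinitely often and is therefore bounded on $Y_I$. Returning to the original coordinates and clearing denominators shows that $Y$ is thin.

(b) If $Y$ is thin, $\ba^\top\x_I$ takes finitely many values on the mixed integer points of $Y$. Otherwise $Y_I$ is empty or lies in a proper affine subspace of $L_I$. In both cases the integer points of $Y_I$ lie in finitely many proper affine subspaces of $L_I$. Take the affine hull of the integer points in each.

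(c) The set $(1-\epsilon)\x+\epsilon Y$ is again wide, so (a) applies.

(d) Subsets of thin sets are thin, so let $Y$ be wide. Choose finitely many points of $Y$ whose projections affinely span $L_I$, and contract them towards a point of $Y'$. By continuity of $f$, a sufficiently strong contraction places them in $Y'$. Hence $Y'_I$ has nonempty interior in $L_I$. By (a), $Y'$ is not wide, so it is thin.
\end{proof}

The next proposition passes from linear inequalities to convex objectives. It underlies both Theorem~\ref{thm:1} and Theorem~\ref{thm:2}. Note that it requires an estimate in terms of $\psi$ only for wide sets.

\begin{proposition}\label{prop:descent}
Let $\psi$ be an augmenting function. Suppose that for every lattice flat $L$ there is a convex set $G_L$, with $F\cap L\subseteq G_L\subseteq F_R\cap L$, that has the following properties.
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3.2em]
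\item $G_L$ is empty, thin or wide in $L$.
\item For every affine $\ell$ that is nonnegative on $G_L$, there is $\delta>0$ with $\ell\ge-1$ on $X_\delta\cap L$.
\item If $G_L$ is wide, then for every such $\ell$ there are $\delta,\kappa>0$ with $\ell(\x)+\kappa\psi(\bb-\A\x)\ge0$ on $X_\delta\cap L$.
\end{enumerate}
Then every convex $f$ with $\zIP>-\infty$ satisfies \eqref{eq:local} for some $\delta,\kappa>0$.
\end{proposition}
\begin{proof}
Subtracting a constant, assume $\zIP=0$. We show by induction on the rank that every lattice flat $L$ admits $\delta,\kappa>0$ with
\begin{equation}\label{eq:induction}
f(\x)+\kappa\,\psi(\bb-\A\x)\ge0\qquad\text{for all }\x\in X_\delta\cap L.
\end{equation}
The case $L=\R^n$ is the proposition.

It is enough to find $\delta>0$ for which $N_\delta=\{\x\in X_\delta\cap L:f(\x)<0\}$ is thin. Indeed, Lemma~\ref{lem:flat}(b), applied to $\conv N_\delta$, then covers $N_\delta$ by finitely many flats of smaller rank. We apply the induction hypothesis to each, and take the smallest $\delta$ and the largest $\kappa$. At points with $f(\x)\ge0$, \eqref{eq:induction} is trivial.

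Write $G=G_L$. By (H1) there are four cases. The last two produce a thin set, so they do not occur in rank zero.

\emph{Case 1: $G$ is empty.} Property (H2) with $\ell\equiv-2$ shows that $X_\delta\cap L=\emptyset$ for some $\delta$.

\emph{Case 2: $G$ is wide and $f\ge0$ on $G$.} Lemma~\ref{lem:sandwich} and (H3) give \eqref{eq:induction}.

\emph{Case 3: $G$ is thin.} Let $|\ba^\top\x_I|\le M$ on $G$, with $\ba$ as in the definition of a thin set. Applying (H2) to $M\pm\ba^\top\x_I$ shows that $N_\delta$ is thin for small $\delta$.

\emph{Case 4: $G$ is wide and $f(\x^0)=-\eta<0$ for some $\x^0\in G$.} The set $Y=\{\x\in G:f(\x)<0\}$ has no mixed integer point, since such a point would belong to $F$. By Lemma~\ref{lem:flat}(d), there are $\ba\in\Z^{n_1}$ and $M>0$ such that $\ba^\top\x_I$ is not constant on $L$ and $|\ba^\top(\x_I-\x^0_I)|\le M$ on $Y$.

Let $f_+=\max\{f,0\}$. For $\x\in G$ and $0<t<\eta/(\eta+f_+(\x))$, convexity places $\x^0+t(\x-\x^0)$ in $Y$, so $t\,|\ba^\top(\x_I-\x^0_I)|\le M$. Letting $t$ increase to its upper limit shows that the two convex functions
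\[
q_\pm(\x)=M+\frac M\eta f_+(\x)\pm\ba^\top(\x_I-\x_I^0)
\]
are nonnegative on $G$. By Lemma~\ref{lem:sandwich} and (H2), $q_\pm\ge-1$ on $X_\delta\cap L$ for some $\delta>0$. Since $f_+=0$ on $N_\delta$, we obtain $|\ba^\top(\x_I-\x_I^0)|\le M+1$ there. Thus $N_\delta$ is thin.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}
Assume (ii), and take $G_L=\conv(F\cap L)$. If this set is nonempty, the affine hull of its projection is spanned by integer points. Either that hull equals $L_I$, or it lies in a rational hyperplane that does not contain $L_I$. In the first case $G_L$ is thin or wide, and in the second it is thin. This proves (H1). Property (H3) is part of (ii), and (H2) follows from (ii) because $\psi(\bu)\to0$ as $\bu\to\bz$. As $\zIP\ge z^{LD}>-\infty$, Proposition~\ref{prop:descent} and Lemma~\ref{lem:local} give (i).

Assume (i), and let $L$ and $\ell$ be as in (ii). Write $L=\{\x:\mathbf{E}\x_I=\be\}$ with $\mathbf{E}$ and $\be$ integral, and put
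\[
f(\x)=\max\{\ell(\x),-1\}+\norm{\mathbf{E}\x_I-\be}_1 .
\]
This function is convex and bounded below, so $z^{LD}>-\infty$. Its second term is at least $1$ on $X\setminus L$, so $f\ge0$ on $F$. Lemma~\ref{lem:local} gives $\delta,\kappa>0$ with
\[
\max\{\ell(\x),-1\}+\kappa\,\psi(\bb-\A\x)\ge0\qquad\text{for all }\x\in X_\delta\cap L.
\]
Shrink $\delta$ until $\kappa\psi(\bu)<1$ for $\norm{\bu}\le\delta$. The maximum must then equal $\ell(\x)$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:2}}
The hypotheses of Theorem~\ref{thm:2} are in force in this subsection. We use two known facts.
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=3.2em]
\item A convex polynomial that is bounded below on the nonempty solution set of finitely many convex polynomial inequalities attains its infimum there \cite[Theorem 3]{BK}.
\item A convex polynomial that is constant on a segment with direction $\bv\neq\bz$ is constant on every line with direction $\bv$. Indeed, being a polynomial, it is constant on the line through the segment, and \cite[Corollary 8.6.1]{Roc} extends this to all parallel lines.
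\end{enumerate}

\begin{lemma}\label{lem:closed}
Let $Q$ be the solution set of finitely many convex polynomial inequalities, let $R$ be an affine map, and let $Q_0=\{\x\in Q:R(\x)=\bz\}$.
\begin{enumerate}
\item If $\ell$ is affine and nonnegative on $Q_0$, there is $\delta>0$ such that $\ell(\x)\ge-1$ for all $\x\in Q$ with $\norm{R(\x)}\le\delta$.
\item If $Q_0\ne\emptyset$ and a convex $f$ is bounded below on $Q_0$, then $f+\bl^\top R$ is bounded below on $Q$ for some $\bl$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $Q\ne\emptyset$. The convex set $T=\{(R(\x),\ell(\x)+t):\x\in Q,\ t\ge0\}$ does not contain $(\bz,-1)$. By (F1), applied to $\norm{R(\x)}^2+(\ell(\x)+t+1)^2$, it has positive distance $2\delta$ from this point. If $\x\in Q$ and $\ell(\x)<-1$, then $(R(\x),-1)\in T$, so $\norm{R(\x)}\ge2\delta$.

(b) After adding a constant, Lemma~\ref{lem:sandwich} lets us replace $f$ by an affine $\ell$ as in (a). Strict separation gives $(\bl,\alpha)$ with $\bl^\top\bu+\alpha\tau>-\alpha$ for all $(\bu,\tau)\in T$. Since $T$ contains a point $(\bz,\tau)$ with $\tau\ge0$, we have $\alpha>0$. Hence $\ell+\bl^\top R/\alpha>-1$ on $Q$.
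\end{proof}

The following lemma transports the nearly feasible points of a wide flat into a single slice.

\begin{lemma}\label{lem:structure}
Let $L$ be a lattice flat such that $G=F_R\cap L$ is nonempty. Put
\[
J=\{i:g_i\equiv0\text{ on }G\},\qquad V=\dir G,\qquad G^\circ=\{\x\in G:g_i(\x)<0\text{ for all }i\notin J\}.
\]
Let $W$ be the orthogonal complement of $\{\bv\in V:\bv_I=\bz\}$ in $\{\bz\}\times\R^{n_2}$.
\begin{enumerate}
\item $G$ is thin or wide in $L$. If it is wide, $G^\circ$ contains a mixed integer point $\x^0$.
\item Let $G$ be wide, and put $P=\{\w\in W:g_i(\x^0+\w)\le0\text{ for all }i\in J\}$. Every $\x\in K\cap L$ can be written as
\begin{equation}\label{eq:decomp}
\x=\x^0+\bv+\w,\qquad \bv\in V,\quad \w\in P,\quad \A\w=\A\x-\bb.
\end{equation}
Moreover, $P\cap\ker\A=\{\bz\}$, and for every $\epsilon>0$ there is $\delta>0$ such that $\w\in P$ and $\norm{\A\w}\le\delta$ imply $\norm{\w}\le\epsilon$.
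\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each $i\notin J$, some point of $G$ has $g_i<0$. Averaging shows that $G^\circ\ne\emptyset$. Consider
\[
V'=\{\bv\in\dir L:\ \A\bv=\bz,\ \ \bv^\top\nabla g_i\equiv0\text{ on }\R^n\text{ for all }i\in J\}.
\]
Comparing coefficients shows that $V'$ is defined by rational linear equations. By (F2), $G-G\subseteq V'$. Conversely, a short step from a point of $G^\circ$ in any direction of $V'$ stays in $G$. Hence $V=V'$. In particular, $V$ is rational, and each $g_i$ with $i\in J$ is invariant under translation by $V$.

If $V_I\ne\dir L_I$, some integer vector is orthogonal to $V_I$ but not to $\dir L_I$, and $G$ is thin. Otherwise $G_I$ has nonempty interior in $L_I$, so $G$ is thin or wide. If $G$ is wide and $\x\in G^\circ$, then $\frac12\x+\frac12G\subseteq G^\circ$ contains a mixed integer point by Lemma~\ref{lem:flat}(c).

(b) Since $V_I=\dir L_I$, we have $\dir L=V+W$. Together with $\A V=\{\bz\}$ and the invariance just proved, this gives \eqref{eq:decomp}.

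If $\w\in P$ and $\A\w=\bz$, then $\x^0+t\w\in G$ for small $t>0$, so $\w\in V\cap W=\{\bz\}$. Consequently $\norm{\A\w}$ has a positive lower bound on the compact set $\{\w\in P:\norm{\w}=\epsilon\}$. As $P$ is convex and contains $\bz$, the same bound holds for all $\w\in P$ with $\norm{\w}\ge\epsilon$.
\end{proof}

\begin{proposition}\label{prop:finite}
If $f$ is convex and $\zIP>-\infty$, then $z^{LD}>-\infty$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:closed}(b) with $Q=K$, it suffices to show that $f$ is bounded below on $F_R$. Suppose it is not. Fix $\bar\x\in F$, and let $L\ni\bar\x$ be a lattice flat of least rank such that $f$ is unbounded below on $G=F_R\cap L$.

The set $Y=\{\x\in G:f(\x)<\zIP\}$ is nonempty and has no mixed integer point. By Lemmas~\ref{lem:structure}(a) and~\ref{lem:flat}(d), it is thin. So there is $\ba\in\Z^{n_1}$ such that $R(\x)=\ba^\top(\x_I-\bar\x_I)$ is bounded on $Y$ and not constant on $L$. The set $L'=\{\x\in L:R(\x)=0\}$ is a lattice flat of smaller rank containing $\bar\x$, so $f$ is bounded below on $G\cap L'$. By Lemma~\ref{lem:closed}(b), $f+\lambda R$ is bounded below on $G$ for some $\lambda\in\R$. Then $f$ is bounded below on $Y$, and hence on $G$. This is a contradiction.
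\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}(a)]
For necessity, fix $\x^0\in F\cap S$. Apply Theorem~\ref{thm:1}(ii) with $L=S$ to the functions $\pm\be^\top(\x-\x^0)$, where $\be$ runs through an orthonormal basis of $(\dir(F\cap S))^\perp$. These finitely many estimates give \eqref{eq:slice}.

For sufficiency, we apply Proposition~\ref{prop:descent} with $G_L=F_R\cap L$. Lemma~\ref{lem:structure}(a) gives (H1), and Lemma~\ref{lem:closed}(a) with $Q=K\cap L$ gives (H2). To prove (H3), let $G=G_L$ be wide and let $\ell$ be affine and nonnegative on $G$. We use the notation of Lemma~\ref{lem:structure}.

We have $G=\{\x\in\x^0+V:g_i(\x)\le0\text{ for }i\notin J\}$, and $\x^0$ is a Slater point of this description. Lagrangian duality \cite[Theorem 28.2]{Roc} gives $\mu_i\ge0$ such that $q=\ell+\sum_{i\notin J}\mu_ig_i$ is nonnegative on $\x^0+V$. By Lemma~\ref{lem:sandwich}, $q$ has an affine minorant that is nonnegative on $\x^0+V$. If $\bc$ is its gradient, then
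\begin{equation}\label{eq:dist}
\ell(\x)\ge q(\x)\ge-\norm{\bc}\,\dist(\x,\x^0+V)\qquad\text{for all }\x\in K.
\end{equation}

Let $S$ be the slice through $\x^0$. It meets $F$, and $\aff(F\cap S)\subseteq\x^0+V$. Choose $\epsilon>0$ such that $g_i(\x^0+\w)<0$ for all $i\notin J$ and $\norm{\w}\le\epsilon$. Choose $\delta\le\delta_S$ for this $\epsilon$ as in Lemma~\ref{lem:structure}(b). If $\x\in X_\delta\cap L$ is decomposed as in \eqref{eq:decomp}, then $\x^0+\w$ belongs to $X_\delta\cap S$ and has the same residual as $\x$. By \eqref{eq:slice},
\[
\dist(\x,\x^0+V)=\dist(\x^0+\w,\x^0+V)\le\dist\bigl(\x^0+\w,\aff(F\cap S)\bigr)\le\kappa_S\,\psi(\bb-\A\x).
\]
Together with \eqref{eq:dist}, this proves (H3). Proposition~\ref{prop:descent} now gives \eqref{eq:local}, and exactness follows from Proposition~\ref{prop:finite} and Lemma~\ref{lem:local}.
\end{proof}

Part (b) requires an error bound within one slice, which is a purely continuous matter. Bounds of this kind are due to Wang and Pang \cite{WP} for quadratic systems and to Borwein, Li and Yao \cite{BLY} for higher degree, and the exponent $1/d^n$ in $n$ variables is obtained in \cite{EB}. We make no claim of novelty for the next lemma, and prove the form we need for completeness.

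\begin{lemma}\label{lem:holder}
Let $p_i$ be finitely many convex polynomials of degree at most $d$ on a Euclidean space $U$. Suppose that $p_i(\bz)=0$ for all $i$, and that $\nu(\w)=\max\{0,\max_ip_i(\w)\}$ vanishes only at $\bz$. If $\dim U\le s$, or if at most $s$ of the $p_i$ are not affine, then there is $C$ such that
\[
\norm{\w}\le C\,\nu(\w)^{1/d^s}\qquad\text{whenever }\norm{\w}\le1.
\]
\end{lemma}
\begin{proof}
We use induction on $\dim U$, the case $\dim U=0$ being trivial. The constant $C$ may change from line to line. Note that $\nu$ is bounded and Lipschitz on the unit ball.

Discard the $p_i$ that vanish identically. The strict system $p_i<0$ has no solution, so there are $\mu_i\ge0$ summing to $1$ with $p=\sum_i\mu_ip_i\ge0$ on $U$ \cite[Theorem 21.1]{Roc}. In each case below we choose a proper subspace $Z$ of $U$ and write $\w'$ for the projection of $\w$ onto $Z$.

Suppose first that every $p_i$ with $\mu_i>0$ is linear. Then $p\equiv0$. Choose $j$ with $\mu_j>0$ and let $Z=\ker p_j$. Since $|p_j|\le\nu/\mu_j$, we have $\norm{\w-\w'}\le C\nu(\w)$, and so $\nu(\w')\le C\nu(\w)$. The induction hypothesis on $Z$, with the same $s$, finishes this case.

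Otherwise $\mu_j>0$ for some non-affine $p_j$. A sum of convex functions is affine only if each summand is, so $p\not\equiv0$. By (F2), the convex set $Z=p^{-1}(0)$ is a proper subspace, and $p$ is invariant under translation by $Z$. Since $p$ vanishes on $Z$, the restriction of $p_j$ to $Z$ is affine. Thus the induction hypothesis applies on $Z$ with $s-1$.

Let $\be\in Z^\perp$ be a unit vector and let $0<t\le1$. On $[0,1]$, the polynomial $\tau\mapsto p(\tau t\be)$ takes values in $[0,p(t\be)]$. By equivalence of norms on polynomials of degree at most $d$, the absolute values of its coefficients sum to at most $Cp(t\be)$. Evaluating at $\tau=1/t$ gives $p(\be)\le Ct^{-d}p(t\be)$. As $p$ has a positive minimum on the unit sphere of $Z^\perp$, we obtain
\[
\norm{\w-\w'}^d\le Cp(\w)\le C\nu(\w).
\]
Hence $\nu(\w')\le C\nu(\w)^{1/d}$, and
\[
\norm{\w}\le\norm{\w-\w'}+C\nu(\w')^{1/d^{s-1}}\le C\nu(\w)^{1/d^s}.\qedhere
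\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}(b)]
Let $S$ be a slice that meets $F$, and apply Lemma~\ref{lem:structure} with $L=S$. The set $G=F\cap S$ is wide in $S$. The space $U=W\cap\ker\A$ has dimension at most $n_2-\rank\A_C$. At most $k$ of the polynomials $p_i(\w)=g_i(\x^0+\w)$, $i\in J$, are non-affine on $U$. Since $P\cap\ker\A=\{\bz\}$, Lemma~\ref{lem:holder} applies on $U$.

Choose $\delta\le1$ so that the vector $\w$ in \eqref{eq:decomp} has $\norm{\w}\le1$ for all $\x\in X_\delta\cap S$. Let $\w'$ be the projection of $\w$ onto $U$. As $\A$ is injective on $W\cap U^\perp$, we have $\norm{\w-\w'}\le C\norm{\A\w}$. As $p_i(\w)\le0$ for $i\in J$, we also have $\nu(\w')\le C\norm{\A\w}$. Therefore
\[
\dist\bigl(\x,\aff(F\cap S)\bigr)\le\norm{\w}\le C\norm{\A\w}+C\nu(\w')^{1/d^s}\le C\norm{\bb-\A\x}^{1/d^s}.
\]
This is \eqref{eq:slice}, so part (a) applies. The statement for $s=0$ follows from the equivalence of norms and Lemma~\ref{lem:local}.
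\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}(c)]
We attach an integer variable to the chain of constraints in \cite[Example 3.1]{BLY}. Minimize $-y_s$ subject to the dualized equation $z+y_0=0$ over
\[
X=\bigl\{(z,y_0,\dots,y_s)\in\Z\times\R^{s+1}:\ y_0\le\tfrac12,\ \ y_j^d\le y_{j-1}\text{ for }j=1,\dots,s\bigr\}.
\]
Only the origin is feasible. Hence $\zIP=0$ and $k=n_2-\rank\A_C=s$.

Fix $\rho$ and let $\Lambda=1+\rho\max\{\psi(1),\psi(-1)\}$. If $|\lambda|\ge\Lambda$, the points $(\pm1,0,\dots,0)$ show that $z^{LR+}_\rho(\lambda)\le-1$. If $|\lambda|\le\Lambda$, the point with $z=0$ and $y_j=t^{1/d^j}$, where $0<t\le\frac12$, shows that
\[
z^{LR+}_\rho(\lambda)\le-t^{1/d^s}+\Lambda t+\rho\,\psi(-t).
\]
The right-hand side is independent of $\lambda$ and negative for small $t$. Thus $z^{LD+}_\rho<0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}
The function $\phi$ is nonincreasing in each coordinate. By hypothesis there is $\gamma\in\R$ with
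\begin{equation}\label{eq:minorant}
\phi(\y)\ge\gamma-\bl_0^\top\y\qquad\text{for all }\y\in\R^m.
\end{equation}
The next lemma is a variant of \cite[Theorem 3.3]{XWY} in which monotonicity replaces lower semicontinuity.

\begin{lemma}\label{lem:pieces}
Let $\bb\in D$ and $B=\{\y:\bb<\y<\bb+\one\}$. There are finitely many open convex sets $D_j$, and convex functions $\phi_j:D_j\to\R$ that are bounded above and satisfy $\phi_j\ge\phi$, such that
\[
\phi(\y)=\min\{\phi_j(\y):\y\in D_j\}\qquad\text{for all }\y\in B\setminus\Sigma,\quad\text{where }\Sigma=\textstyle\bigcup_j\partial D_j .
\]
Each line parallel to $\one$ meets each $\partial D_j$ at most once.
\end{lemma}
\begin{proof}
Let $\tau=\phi(\bb)+1$ and $Y=\{\x\in K:h(\x)\le\bb+\one,\ f(\x)\le\tau\}$. Repeated use of Lemma~\ref{lem:flat}(b) covers the mixed integer points of $Y$ by finitely many lattice flats $L_j$ such that $Y_j=Y\cap L_j$ is wide in $L_j$. Define
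\[
D_j=\{\y:h(\x)<\y\text{ for some }\x\in Y_j\},\qquad \phi_j(\y)=\inf\{f(\x):\x\in Y_j,\ h(\x)<\y\}.
\]
Then $D_j$ is open and convex, and $\phi_j$ is convex and at most $\tau$ on $D_j$. If $\y$ is in the closure of $D_j$, then $\y+t\one\in D_j$ for all $t>0$. This proves the last assertion.

Let $\x\in Y_j$ with $h(\x)<\y$. For $0<\epsilon<1$, Lemma~\ref{lem:flat}(c) gives a point $\x^\epsilon\in X$ with
\[
h(\x^\epsilon)\le(1-\epsilon)h(\x)+\epsilon(\bb+\one),\qquad f(\x^\epsilon)\le(1-\epsilon)f(\x)+\epsilon\tau .
\]
For small $\epsilon$ we have $h(\x^\epsilon)\le\y$, so $\phi(\y)\le f(\x)$. Hence $\phi\le\phi_j$ on $D_j$. By \eqref{eq:minorant}, $\phi_j$ is finite, and therefore continuous, on $D_j$.

Conversely, let $\y\in B\setminus\Sigma$, so that $\phi(\y)\le\phi(\bb)<\tau$. Any $\x\in X$ with $h(\x)\le\y$ and $f(\x)\le\tau$ lies in some $Y_j$. For this $j$ and all $t>0$, we have $\y+t\one\in D_j$ and $\phi_j(\y+t\one)\le f(\x)$. Since $\y\notin\partial D_j$, it follows that $\y\in D_j$ and $\phi_j(\y)\le f(\x)$. Taking the infimum over $\x$ completes the proof.
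\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
(a) The boxes $B$ of Lemma~\ref{lem:pieces} cover the interior of $D$. Near a point of $B\setminus\Sigma$, the function $\phi$ is the minimum of a fixed finite family of finite convex functions. It is therefore Lipschitz near that point, and Lemma~\ref{lem:local} applies.

(b) Countably many boxes cover the interior of $D$. Like each $\partial D_j$, the set $\partial D$ meets every line parallel to $\one$ at most once. By Fubini's theorem, all these boundaries are null sets. By Rademacher's theorem, almost every $\bb\in D$ thus lies in some set $B\setminus\Sigma$ and is a point of differentiability of $\phi$.

Fix such a $\bb$ and let $\bl=\nabla\phi(\bb)$. Consider the indices $j$ with $\bb\in D_j$. If $\phi_j(\bb)=\phi(\bb)$, then $\phi_j\ge\phi$ gives $\phi_j'(\bb;\bu)\ge\bl^\top\bu$ for all $\bu$, so $\bl$ is a subgradient of $\phi_j$ at $\bb$. The remaining $\phi_j$ exceed $\phi$ near $\bb$. Hence there is $\delta>0$ with
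\[
\phi(\y)+\bl^\top(\bb-\y)\ge\phi(\bb)\qquad\text{whenever }\norm{\y-\bb}\le\delta.
\]
By \eqref{eq:minorant}, the left-hand side is at least $\phi(\bb)-C\norm{\y-\bb}$ for all other $\y$, with a suitable $C$. The hypothesis on $\psi$ gives $c>0$ with $\psi(\bu)\ge c\norm{\bu}$ for $\norm{\bu}\ge\delta$. By \eqref{eq:value}, $z^{LR+}_\rho(\bl)=\phi(\bb)$ for $\rho\ge C/c$.

(c) Apply Lemma~\ref{lem:pieces} at $\bb$, and put $\sigma(t)=\phi(\bb+t\one)$. Choose $t_1\in(0,1)$ such that $\bb+t\one\notin\Sigma$ for all $t\in(0,t_1]$. On this interval, the set of indices $j$ with $\bb+t\one\in D_j$ is constant. Taking the minimum over these indices,
\begin{equation}\label{eq:sigma}
\sigma(t)=\min_j\sigma_j(t)\quad\text{for }0<t\le t_1,\qquad\text{where }\sigma_j(t)=\phi_j(\bb+t\one).
\end{equation}
Each $\sigma_j$ is convex and bounded on $(0,t_1]$, so it has a finite limit $\sigma_j(0^+)$. Thus $\eta(t)=\max_j|\sigma_j(t)-\sigma_j(0^+)|$ tends to $0$ with $t$. For $t\le t'\le t_1$, convexity gives
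\[
\sigma_j(t')\ge\sigma_j(t)+\frac{\sigma_j(t)-\sigma_j(0^+)}{t}\,(t'-t)\ge\sigma(t)-\frac{\eta(t)}{t}\,(t'-t).
\]

Let $t_0=t_1/2$. For $t<t_0$ and $t'\ge t_1$, we have $t'-t\ge t'/2\ge t_0$. Then $\sigma(t)\le\phi(\bb)$ and \eqref{eq:minorant} give $\sigma(t')\ge\sigma(t)-C(t'-t)$, with $C>0$ independent of $t$ and $t'$. Put $\rho(t)=\max\{C,\eta(t)/t\}$, which is $o(1/t)$. We have shown that $\sigma(t')\ge\sigma(t)-\rho(t)(t'-t)$ for $0<t<t_0$ and all $t'\ge t$.

Given $\y$, take $t'=t+\norm{\bb+t\one-\y}_\infty$. Then $\y\le\bb+t'\one$, so
\[
\phi(\y)\ge\sigma(t')\ge\phi(\bb+t\one)-\rho(t)\norm{\bb+t\one-\y}_\infty .
\]
The claim follows from \eqref{eq:value} and the equivalence of norms.
\end{proof}

\subsection{A Special Case: Mixed Integer Conic Programs}
Mixed integer second-order cone and semidefinite programs have semialgebraic data. Remark~\ref{rem:examples} shows that their gap can persist as $\rho\to\infty$. This is the only obstruction to exactness of some power of the norm.

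\begin{proposition}
Consider \textup{(MICP)} with $K$ and $f$ semialgebraic and $z^{LD}>-\infty$. Exactly one of the following holds.
\begin{enumerate}
\item There is $z_0<\zIP$ with $z^{LD+}_\rho\le z_0$ for every augmenting function and every $\rho$.
\item $\norm{\cdot}^\theta$ is exact for some $\theta\in(0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
The two statements exclude each other. Let $\sigma(t)=\inf_{X_t}f$ and $z_0=\sigma(0^+)\le\zIP$. There is a sequence in $X$ whose residuals tend to $\bz$ and whose objective values tend to $z_0$. Hence $z^{LR+}_\rho(\bl)\le z_0$ for all $\psi$, $\rho$ and $\bl$. If $z_0<\zIP$, this gives (a).

Let $z_0=\zIP$. Apply \eqref{eq:sigma} with $h(\x)=\norm{\A\x-\bb}$ and right-hand side $0$. The sets $Y_j$ in Lemma~\ref{lem:pieces} are semialgebraic, and hence so are the $\sigma_j$. Thus $\sigma$ is continuous and semialgebraic on $[0,t_1]$. By the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, such a function satisfies $|\sigma(t)-\sigma(0)|\le\kappa t^\theta$ on $[0,t_1]$ for some $\kappa>0$ and $\theta\in(0,1]$. For $\x\in X_{t_1}$ and $t=\norm{\bb-\A\x}$, we obtain $f(\x)\ge\sigma(t)\ge\zIP-\kappa t^\theta$. Lemma~\ref{lem:local} gives (b).
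\end{proof}

\end{document}
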